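# Fully Dynamic k-Center Clustering with Outliers without Navigating Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *$k$-center problem with $z$ outliers*, one chooses at most $k$ centers from a set $P$ of $n$ points so that balls of the smallest possible radius around them miss at most $z$ points. Biabani, Hennes, Monemizadeh, and Schmidt [1] gave a deterministic fully dynamic $(3+\varepsilon)$-approximation for metrics of doubling dimension $\dim$. Its worst-case update time is $\varepsilon^{-O(\dim)}\log n\log\Delta$ and its worst-case query time is $\varepsilon^{-O(\dim)}k\log n\log\log\Delta$, where $\Delta$ is the aspect ratio. We give a short, self-contained proof of their theorem. We replace their hierarchy of nets by one partition of $P$ for each candidate radius. The partitions need not be nested, and no point ever moves from one part to another, so a deletion leaves no hierarchy to repair. A single bounded-degree graph on each partition serves both to locate new points and to answer queries.

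## 1 Introduction

A few noisy points can determine the radius of a $k$-center clustering. Charikar, Khuller, Mount, and Narasimhan [5] therefore allowed $z$ points to stay uncovered, and gave a greedy 3-approximation for the resulting problem. For a guessed radius $r$, their algorithm repeatedly picks the $r$-ball with the most uncovered points and declares the concentric $3r$-ball covered.

When the data changes over time, running this algorithm from scratch is too slow. Biabani *et al.* [1] showed that in doubling metrics it can be run inside a dynamic data structure, in time linear in $k$ and independent of $z$. This paper simplifies their data structure and its analysis.

**Our setting** We work in the model of [1]. The metric space $(M,d)$ has *doubling dimension* $\dim\ge1$: for every $r$, each ball of radius $r$ is contained in a union of $2^{\dim}$ balls of radius $r/2$. Evaluating $d$ takes constant time. A set $P\subseteq M$, initially empty, changes by insertions and deletions of single points, and $n$ always denotes its current size. We are given bounds $d_{\min}$ and $d_{\max}$ such that distinct points that are present at the same time have distance in $[d_{\min},d_{\max}]$. We put $\Delta:=d_{\max}/d_{\min}$.

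A query consists of integers $k\ge1$ and $z\ge0$, and we may assume $P\neq\emptyset$ when it arrives. For $C\subseteq P$, let $\operatorname{cost}(C)$ be the least $\rho\ge0$ such that at most $z$ points of $P$ are farther than $\rho$ from $C$. Let $\mathrm{OPT}$ be the minimum cost over all $C\subseteq P$ with $|C|\le k$. We assume $\varepsilon\le1/2$ without loss of generality, and logarithms in running times are taken to be at least 1.

**Our result compared to related work** We reprove the main theorem of [1].

**Theorem 1.1** (Main theorem of [1]). *For every error parameter $\varepsilon$, there is a deterministic data structure that handles each insertion into $P$ and each deletion from $P$ in worst-case time $\varepsilon^{-O(\dim)}\log n\log\Delta$. Given $k$ and $z$ at any time, it returns a set $C\subseteq P$ with $|C|\le k$ and $\operatorname{cost}(C)\le(3+\varepsilon)\,\mathrm{OPT}$ in worst-case time $\varepsilon^{-O(\dim)}k\log n\log\log\Delta$.*

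As in [1], the algorithm does not need to know $\dim$, and it learns $k$ and $z$ only with the query.

We know of no proof of this theorem other than the one in [1]. Pellizzoni, Pietracaprina, and Pucci [13] and de Berg, Biabani, and Monemizadeh [8] also obtain the ratio $3+\varepsilon$ in low dimension, but they solve the problem on a coreset, and their query times grow with $z$. The algorithms of [2, 4] apply to general metrics and have larger ratios.

**Navigating nets.** The proof in [1], like the algorithm of Goranci *et al.* [9] for the problem without outliers, rests on the navigating nets of Krauthgamer and Lee [11]. Each level is a net of the level below, and a point is represented by the end of a chain of parents. Deleting a net point orphans its children. They must be given new parents or be elevated, possibly through many levels, and each such move changes weights and neighborhoods further up. Controlling this cascade is the most involved part of [1].

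**Avoiding the hierarchy.** The greedy algorithm works at one scale and never uses the nesting. Nesting is needed only to find the surroundings of an updated point, and our main observation is that the points of $P$ can do this job themselves. At each scale we partition $P$ into small *cells* and join nearby cells by edges. To descend from a cell to the next finer scale, we take any point in it, look up that point's finer cell, and inspect the neighbors of that cell (Lemma A.1). This works however the two partitions overlap.

Each scale can therefore be updated separately. A cell keeps the point that created it as a fixed *anchor*, even after that point is deleted, and the cell is discarded as soon as it is empty. Since all stored cells are nonempty, each scale has at most $n$ of them, and each can supply a center from the current set $P$. No rebuilding is needed. Table 1 compares the two proofs.

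Table 1: The components of the two proofs of Theorem 1.1.

| Task | In [1] | Here |
|---|---|---|
| Representing points | nested nets, parents, children, representatives | one partition per radius |
| Deleting a point | reassign and elevate children, propagate weights | unlink it, discard empty cells |
| Neighborhoods | two families of balls | one graph per radius |
| Reaching $3+\varepsilon$ | $\Theta(1/\varepsilon)$ shifted hierarchies | one finer sequence of radii |
| Greedy analysis | charging map with capacities | one non-increasing quantity |

Unlike [1], we evaluate distances to deleted points. The model allows this, since anchors are points of $M$, and it is a common assumption for dynamic doubling metrics (see [12]).

Several ingredients come from earlier work. The greedy rule and the two cases in Lemma 3.2 are those of [5]. Running the rule on a heap of neighborhood weights, undoing the changes afterwards, and using binary search without monotonicity are ideas of [1]. The coarse-to-fine search pattern is that of [11], and keeping one clustering per guessed radius is standard [3]. Our insertion rule is the classical leader algorithm [10]. Cole and Gottlieb [7] also retain deleted points, within a net hierarchy. The distinction between an anchor and a current member resembles the attraction points and representatives of [6]. The proof below uses none of these works as a black box.

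## 2 Our data structure

The data structure has levels $0,\dots,L$. Each level consists of a partition, a graph, and a heap.

**Radii $r_i$.** Set
$$\delta:=\varepsilon/20,\qquad r_i:=(1+3\delta)^i\,\frac{d_{\min}}2,\qquad L:=\lceil\log_{1+3\delta}(4\Delta)\rceil .$$
Then $r_L\ge2d_{\max}$ and $L=O(\varepsilon^{-1}\log\Delta)$.

**Cells $V_i$.** Level $i$ stores a partition $V_i$ of $P$ into nonempty *cells*. Each cell $X$ has an *anchor* $a_X\in M$, which need not belong to $P$. We maintain two invariants.

1. $d(x,a_X)\le\delta r_i$ for all $X\in V_i$ and $x\in X$. (Covering)
2. $d(a_X,a_Y)>\delta r_i$ for all distinct $X,Y\in V_i$. (Packing)

A cell is stored as a doubly linked list, and $\operatorname{first}(X)$ denotes its first point. Each point $x\in P$ has one record, to which its list entries refer. For every level $i$, the record holds pointers to the cell $\operatorname{cell}_i(x)\in V_i$ containing $x$ and to the entry of $x$ in that cell.

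**Graphs $G_i$.** The graph $G_i$ has vertex set $V_i$, and distinct cells are adjacent if their anchors are at distance at most $r_i$. It is stored by adjacency lists. We write $N[X]$ for the set consisting of $X$ and its neighbors, and $N^3[X]$ for the set of cells at most three edges away from $X$. For $Q\subseteq V_i$, let $N[Q]:=\bigcup_{X\in Q}N[X]$.

**Weights $w$ and heaps $H_i$.** Each cell has a weight $w(X)$, which equals $|X|$ between operations. The weight of a set of cells is the sum of their weights. The max-heap $H_i$ contains every cell $X\in V_i$, with key $w(N[X])$, and every cell points to its heap entry. As $|V_i|\le n$, a heap implemented by a balanced search tree supports each operation in worst-case time $O(\log n)$.

Weights are changed only by the routine $\mathrm{SetWeight}(X,v)$. It adds $v-w(X)$ to the key of every cell in $N[X]$ and then sets $w(X):=v$. Since adjacency is symmetric, all keys remain correct.

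**A few lemmas about our data structure.** We first relate the graphs to the metric.

**Lemma 2.1** (Edges and distances). *Let $X,Y\in V_i$, $x\in X$, and $y\in Y$.*

- *(a) If $d(x,y)\le(1-2\delta)r_i$, then $Y\in N[X]$.*
- *(b) If $Y\in N^3[X]$, then $d(x,y)\le(3+2\delta)r_i$.*

*Moreover, $G_L$ is complete, $G_0$ has no edges, and all cells of $V_0$ are singletons.*

*Proof.* By covering, $d(x,y)$ and $d(a_X,a_Y)$ differ by at most $2\delta r_i$. This gives (a) and (b). Since $(1-2\delta)r_L\ge d_{\max}$, part (a) shows that $G_L$ is complete. On level 0, $Y\in N[X]$ implies $d(x,y)\le(1+2\delta)r_0<d_{\min}$, and so $x=y$. ∎

Next we bound the degrees. Let $D:=(12/\delta)^{\dim}=\varepsilon^{-O(\dim)}$.

**Lemma 2.2** (Few nearby cells). *Every ball of radius $3r_i$ in $M$ contains at most $D$ anchors of level $i$. In particular, $|N[X]|\le|N^3[X]|\le D$ for every cell $X$, $|V_L|\le D$, and $\mathrm{SetWeight}$ takes time $O(D\log n)$.*

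*Proof.* Apply the doubling property $\lceil\log_2(6/\delta)\rceil$ times. This covers the ball by at most $D$ balls of radius at most $\delta r_i/2$. By packing, each of them contains at most one anchor. The remaining claims follow because the anchors of $N^3[X]$ lie within $3r_i$ of $a_X$ and $G_L$ is complete. ∎

The last lemma is proved in Appendix A.

**Lemma 2.3** (Update time). *An insertion or a deletion can be processed in worst-case time $O(LD^2\log n)$.*

## 3 Our algorithm

**Overview** The procedure Greedy runs the rule of [5] on the graph $G_i$. It picks the heaviest neighborhood and sets all weights within three edges of its center to zero. Cells of weight zero stay in the graph and in the heap. The variable $u$ tracks the remaining total weight.

---

**Procedure** $\mathrm{Greedy}(i,k)$

1. Set $C:=\emptyset$ and $u:=n$.
2. Repeat for $k$ rounds:
   - Let $X$ be a cell of maximum key in $H_i$, and add $\operatorname{first}(X)$ to $C$.
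   - For each $Y\in N^3[X]$ with $w(Y)>0$: record the pair $(Y,w(Y))$, subtract $w(Y)$ from $u$, and call $\mathrm{SetWeight}(Y,0)$.
3. For each recorded pair $(Y,v)$, call $\mathrm{SetWeight}(Y,v)$.
4. Return $C$ and $u$.

---

Step 3 restores all weights and keys. The output satisfies $C\subseteq P$ and $|C|\le k$. We say that a run *succeeds* if $u\le z$, and that it *fails* otherwise.

---

**Algorithm 1:** $\mathrm{Query}(k,z)$

1. Run $\mathrm{Greedy}(0,k)$. If it succeeds, return its centers.
2. Run $\mathrm{Greedy}(L,k)$. Set $\ell:=0$ and $h:=L$.
3. While $h>\ell+1$, run $\mathrm{Greedy}(m,k)$ for $m:=\lfloor(\ell+h)/2\rfloor$. Set $h:=m$ if it succeeds and $\ell:=m$ if it fails.
4. Return the centers found by the run on level $h$.

---

**Analysis** A successful run bounds the cost from above, and a failed run bounds $\mathrm{OPT}$ from below. Both statements hold however ties are broken.

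**Lemma 3.1** (Successful runs are cheap). *If $\mathrm{Greedy}(i,k)$ succeeds, then $\operatorname{cost}(C)\le(3+2\delta)r_i$. If in addition $i=0$, then $\operatorname{cost}(C)=0$.*

*Proof.* All but $u\le z$ points lie in a cell of $N^3[X]$ for some chosen cell $X$. By Lemma 2.1(b), such a point is within $(3+2\delta)r_i$ of $\operatorname{first}(X)\in C$. On level 0 the cells are isolated singletons, so the point is $\operatorname{first}(X)$ itself. ∎

**Lemma 3.2** (Large radii succeed). *If $\mathrm{OPT}\le(1-2\delta)r_i$, then $\mathrm{Greedy}(i,k)$ succeeds.*

*Proof.* Let $Q\subseteq V_i$ consist of the at most $k$ cells that contain the centers of an optimal solution. We track the quantity
$$\Phi:=w\bigl(V_i\setminus N[Q]\bigr),$$
where $w$ denotes the current weights. By Lemma 2.1(a), every point within $\mathrm{OPT}$ of an optimal center lies in a cell of $N[Q]$. Hence $\Phi\le z$ at the start.

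Setting weights to zero never increases $\Phi$. We show that in each round with $Q\ne\emptyset$ we can also remove one cell $Y$ from $Q$, so that $\Phi$ is no larger after the round than before it. Note that the cells that leave $N[Q]$ when $Y$ is removed all belong to $N[Y]$. Let $X$ be the cell chosen in the round, and let $\kappa$ be its key at that moment.

*Case 1: $N[X]$ meets $N[Y]$ for some $Y\in Q$.* Then $N[Y]\subseteq N^3[X]$, so $N[Y]$ has weight zero after the round. Removing $Y$ does not change $\Phi$.

*Case 2: $N[X]$ is disjoint from $N[Q]$.* Setting the weights in $N[X]$ to zero lowers $\Phi$ by $\kappa$. Removing an arbitrary $Y\in Q$ raises $\Phi$ by at most $w(N[Y])$. This is at most $\kappa$, because $\kappa$ was the maximum key and weights have only decreased since.

After $k$ rounds $Q$ is empty, so $u=w(V_i)=\Phi\le z$. ∎

**Lemma 3.3** (Query time). *$\mathrm{Query}(k,z)$ takes time $O(kD^2\log n\log L)$.*

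*Proof.* There are $O(\log L)$ runs of $k$ rounds each. By Lemma 2.2, a round finds $N^3[X]$ by breadth-first search in time $O(D^2)$ and makes at most $D$ calls to $\mathrm{SetWeight}$, each taking time $O(D\log n)$. Restoring the weights doubles the number of calls. ∎

**Proof of Theorem 1.1.** If the run on level 0 succeeds, its centers have cost 0 by Lemma 3.1. Suppose that it fails. The run on level $L$ succeeds, since $G_L$ is complete and the first round removes all weight. Thus, throughout the binary search, the run on level $\ell$ has failed and the run on level $h$ has succeeded. At the end $h=\ell+1$. Lemma 3.2 gives $\mathrm{OPT}>(1-2\delta)r_\ell$, and so Lemma 3.1 gives
$$\operatorname{cost}(C)\le(3+2\delta)(1+3\delta)\,r_\ell<\frac{(3+2\delta)(1+3\delta)}{1-2\delta}\,\mathrm{OPT}\le(3+20\delta)\,\mathrm{OPT}=(3+\varepsilon)\,\mathrm{OPT}.$$
The last inequality is equivalent to $46\delta\le3$, which holds since $\delta\le1/40$.

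The time bounds follow from Lemmas 2.3 and 3.3, using $D=\varepsilon^{-O(\dim)}$, $L=O(\varepsilon^{-1}\log\Delta)$, and $\log L=O(\log\varepsilon^{-1}+\log\log\Delta)$. ∎

## 4 Conclusion

The guarantees of [1] can be obtained from a sequence of partitions with no nesting between them. A point stays in the cells it first joins until it is deleted, and the shared points are the only link between levels. The structure occupies $O(nLD)=\varepsilon^{-O(\dim)}n\log\Delta$ space, regardless of the number of past updates. It would be interesting to know whether the ratio $2+\varepsilon$ is attainable with the same update and query times.

## A Maintaining the data structure

All levels are initially empty. An update begins with one search, which leaves the structure unchanged, and then treats each level separately.

### A.1 Finding the neighbors

For $p\in M$, let $S_i(p):=\{X\in V_i : d(p,a_X)\le r_i\}$. By Lemma 2.2, $|S_i(p)|\le D$.

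**Lemma A.1** (Descending without a hierarchy). *For every $p\in M$ and $0\le i<L$,*
$$S_i(p)\subseteq\bigcup_{Y\in S_{i+1}(p)}N\bigl[\operatorname{cell}_i(\operatorname{first}(Y))\bigr].$$
*Consequently, $S_L(p),\dots,S_0(p)$ can be computed in total time $O(LD^2)$.*

*Proof.* Let $X\in S_i(p)$. As $X$ is nonempty, we can pick $x\in X$. Put $Y:=\operatorname{cell}_{i+1}(x)$. Covering and $r_{i+1}\le2r_i$ give
$$d(p,a_Y)\le d(p,a_X)+d(a_X,x)+d(x,a_Y)\le r_i+\delta r_i+2\delta r_i=r_{i+1},$$
so $Y\in S_{i+1}(p)$. The points $x$ and $q:=\operatorname{first}(Y)$ both lie in $Y$, and therefore
$$d(q,x)\le2\delta r_{i+1}\le4\delta r_i\le(1-2\delta)r_i .$$
By Lemma 2.1(a), $X\in N[\operatorname{cell}_i(q)]$. This proves the inclusion.

We obtain $S_L(p)$ by testing the at most $D$ cells in $H_L$. Given $S_{i+1}(p)$, we obtain $S_i(p)$ by testing the at most $D^2$ cells listed in the union, using temporary marks to skip duplicates. ∎

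### A.2 Insertion

To insert $p\notin P$, first compute all the sets $S_i(p)$ and create a record for $p$. Then do the following on each level $i$.

1. If some $X\in S_i(p)$ has $d(p,a_X)\le\delta r_i$, choose one such $X$.
2. Otherwise, create a cell $X$ with anchor $p$ and weight 0. Make it adjacent to the cells of $S_i(p)$, and add it to $H_i$ with key $w(S_i(p))$.
3. Add $p$ to $X$, store the pointers in its record, and call $\mathrm{SetWeight}(X,w(X)+1)$.

### A.3 Deletion

To delete $p\in P$, first compute $S_0(p)$. It contains the singleton cell $\{p\}$, which leads to the record of $p$. Then do the following on each level $i$, with $X:=\operatorname{cell}_i(p)$.

1. Unlink $p$ from $X$ and call $\mathrm{SetWeight}(X,w(X)-1)$.
2. If $X$ is now empty, remove it from $H_i$ and from the adjacency lists of its neighbors, and discard it together with its anchor.

Finally, discard the record of $p$.

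**Proof of Lemma 2.3.** After either operation, each $V_i$ is a partition of $P$ into nonempty cells with $w(X)=|X|$. Anchors never move. A point only joins a cell whose anchor is within $\delta r_i$ of it, so covering is preserved. A cell is only created when no existing anchor is within $\delta r_i$ of the new one, so packing is preserved. The neighbors of a new cell are exactly the cells of $S_i(p)$, so the graph is correct. A cell has weight 0 when it is created or discarded, so neither event affects any other key, and $\mathrm{SetWeight}$ keeps the keys correct in all other steps.

The search takes time $O(LD^2)$ by Lemma A.1. On each level we then edit $O(D)$ adjacency lists of length at most $D$ and perform $O(D)$ heap operations. The total time is $O(LD^2+LD\log n)$, which is within the stated bound. ∎
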